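# One Optimistic Model Is Near-optimal for All Goal-oriented Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic shortest path (SSP), an agent pays for every step until she reaches a goal. Known near-optimal learning algorithms for this problem are designed for a single Markovian objective. Cohen et al. (2020) proposed building the optimistic model from transition counts alone and leaving the rest to a planner. We observe that their formula can suffer regret inversely proportional to the minimum cost.

We give a formula that avoids this and serves every goal-oriented task at once. The costs and the goal may change between episodes and may depend on the whole trajectory. The estimator never sees them. For tasks with $q$ bits of memory, the regret over $K$ episodes is
$$\widetilde O\big(B_\star\sqrt{\min\{q+1,|S|\}\,|S||A|K}+B_\star|S|^2|A|\big),$$
where $B_\star$ bounds the optimal cost-to-go. The same estimator attains this for every $q\le\infty$, and we prove that the leading term is optimal. The result holds on any countable state space driven by finitely many unknown distributions. It extends to approximate and constrained planners, and it yields a reduction from average-cost learning to SSP.

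## 1 Introduction

Stochastic shortest path (SSP) is the standard model of goal-oriented reinforcement learning. Many goals, however, are not a single state. A courier has to visit several addresses in any order. A drone has to land before its battery runs out. A traveller wants a small chance of missing a deadline. Such tasks may share their dynamics, and one would like a single learned model to serve them all.

Cohen et al. (2020) stated a regret bound of $\widetilde O(B_\star|S|\sqrt{|A|K})$ for SSP and proved a lower bound of $\Omega(B_\star\sqrt{|S||A|K})$. Their optimistic model is an explicit function of the counts, computed before and independently of the policy. Later algorithms closed the gap in $|S|$ using bonuses that depend on the value function. Moreover, the explicit formula does not deliver the stated bound: its regret can be $\Omega(1/c_{\min})$, where $c_{\min}$ is the minimum cost (Observation 3.1). This leaves open whether exploration can be separated from the objective without loss.

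We show that it can. Subtract a logarithmic term from every transition count, and add $\sqrt{k/(|S||A|)}$ fictitious transitions to the goal in episode $k$. An agent who plans in this model has near-optimal regret, whatever her task. The model uses no information about the costs, their scale, the goal, the duration of the task or its memory.

We also determine the price of memory. With $q$ bits, the minimax regret grows by a factor of $\sqrt{\min\{q+1,|S|\}}$, up to logarithms. The two rates in Cohen et al. (2020) are therefore both minimax rates: the smaller for Markovian tasks and the larger for general ones.

The main difficulty is that our model is not optimistic in the usual sense. For complex tasks, its bias towards the goal is too small to cover the estimation error uniformly over histories. We first show that the squared likelihood ratio between the model and the true dynamics is a supermartingale. It follows that events which are rare in reality are rare in the model, however long the trajectory is. The optimal policy does not depend on the data, so it rarely meets a history at which the estimate is poor. This gives approximate optimism at the initial state, which suffices.

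### 1.1 Related work

**Tabular SSP.** The minimax rate was obtained by Cohen et al. (2021) and Tarbouriech et al. (2021). The best published bound we know is $\widetilde O(B_\star\sqrt{|S||A|K}+B_\star|S|^2|A|)$, which Dann et al. (2023) attain without knowing $B_\star$. The closest algorithm to ours is that of Xu et al. (2026). It adds pseudo-counts to a state of value $-2B_\star$ and plans over several posterior samples. All these results concern one Markovian task.

**Ingredients of the estimator.** Fictitious optimistic transitions appear in Szita and Lőrincz (2008), and $1/n$ bonuses in Kolter and Ng (2009). Lee and Oh (2025) showed that a $1/n$ bonus with approximate optimism is minimax optimal in finite-horizon MDPs. Subtracting a constant from each count is the absolute discounting of Ney et al. (1994).

**Richer objectives.** Reward machines were studied by Bourel et al. (2023) for average reward and by Lin and Zhang (2024) for a finite horizon. The leading term of the latter already avoids polynomial dependence on the machine size. Wu et al. (2021) allow changing Markovian objectives over a finite horizon. Agarwal et al. (2024) turn approximation algorithms for monotone stochastic problems into learners.

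**Shared parameters.** Our general setting is a special case of linear mixture SSP, for which the regret bound of Di et al. (2023) is linear in the number of parameters. Our leading term grows with its square root.

## 2 Preliminaries and Main Results

We separate what is unknown from what is asked of the agent. The unknown part is a finite set $X$ of *dice* with faces in a finite set $Y$. Each roll of die $x$ is an independent draw from $P(\cdot\mid x)$. Let $\Gamma_x$ be the size of its support.

**Definition 1 (Task).** A task is a tuple $(Z,A,c,x,F,z_{\rm init})$ with a countable state space $Z$, a finite action set $A$ and bounded costs $c\ge0$. Playing $a$ at $z$ costs $c(z,a)$ and rolls the die $x(z,a)$. The agent observes the face $y$ and moves to $F(z,a,y)\in Z\cup\{g\}$, where $g$ is the goal.

Three examples are the following.

1. *Tabular SSP.* Take $X=S\times A$, $Y=S\cup\{g\}$, $Z=S$ and $F(z,a,y)=y$.
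2. *Tasks with $q$ bits of memory in an MDP.* The dice are the state-action pairs, and $Z=S\times Q$ with $|Q|\le2^q$. A known rule updates the memory and decides when the task is complete. Costs may depend on the memory. Storing the whole history ($q=\infty$) allows arbitrary history-dependent costs and stopping rules.
3. *Factored SSP.* There is one die for each state variable and each assignment to its parents. A transition is split into one step per variable, with its cost divided equally among them.

A policy is a map $\pi:Z\to A$. Its cost-to-go is $J^\pi$, with $J^\pi(g)=0$. For a function $J$ on states we write $J_{z,a}(y)=J(F(z,a,y))$. For a function $f$ on faces, $P_xf$ and $\mathbb V_x(f)$ are its mean and variance under die $x$.

With nonnegative costs and finitely many actions, the optimal cost-to-go satisfies
$$J^\star(z)=\min_a\{c(z,a)+P_{x(z,a)}J^\star_{z,a}\},$$
and a policy $\pi^\star$ attaining the minimum is optimal (Strauch, 1966).

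**Assumption 1.** Every task satisfies $J^\star(z)\le B_\star$ for all $z$.

**Assumption 2.** All costs are at least $c_{\min}>0$.

**Learning formulation.** A finite family $\mathcal M$ of tasks is fixed in advance and need not be known to the learner. In episode $k$ an adversary presents a task from $\mathcal M$, possibly depending on the past. Any oblivious sequence of tasks is covered, with $|\mathcal M|\le K$. The learner plays until she reaches $g$ and pays $C_k$. Her regret is
$$R_K=\sum_{k=1}^K\big(C_k-J^\star_k(z_{\rm init})\big),$$
where $J_k^\star$ is the optimal cost-to-go of the $k$-th task.

Let $b\in[1,\infty]$ be such that $|Z||A|\le 2^b$ for every task. For $\delta\in(0,1/2]$, put
$$d=\sum_x\Gamma_x,\qquad d_b=\sum_x\min\{\Gamma_x,b\},\qquad L=\log\frac{2K|\mathcal M||X||Y|B_\star}{\delta\,c_{\min}}.$$
Thus $|X|\le d_b\le d$. The notation $O$ hides absolute constants, and $\widetilde O$ also hides powers of $L$.

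### 2.1 Summary of our results

**Positive costs.** Our estimator (Algorithm 1) takes only $X$, $Y$ and $\delta$ as input.

**Theorem 2.1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 completes all $K$ episodes and
$$R_K=O\Big(B_\star L\sqrt{d_bK}+B_\star L^2\sqrt{|X|K}+B_\star L^2d\Big).$$

Substituting the three examples gives the following bounds.

| Setting | Regret up to logarithms |
|---|---|
| Tabular SSP, with changing costs and goals | $B_\star\sqrt{\lvert S\rvert\lvert A\rvert K}+B_\star d$ |
| $q$ bits of memory, at most $\Gamma$ successors per state-action pair | $B_\star\sqrt{\min\{q+1,\Gamma\}\lvert S\rvert\lvert A\rvert K}+B_\star\Gamma\lvert S\rvert\lvert A\rvert$ |
| Factored SSP with $w$-valued variables and costs at most $B_\star$ | $B_\star\sqrt{w\lvert X\rvert K}+B_\star w\lvert X\rvert$ |

In particular, memory costs only logarithmic factors when the number of successors is bounded.

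**Arbitrary costs.** Zero costs are handled by perturbation, as in Cohen et al. (2020).

**Corollary 2.2.** Suppose that each task has a policy with cost-to-go at most $B_\star$ and expected time to the goal at most $T_\star$, from every state. Plan with costs $c+\epsilon$, where $\epsilon=B_\star/(KT_\star)$. Then the regret against these policies obeys the bound of Theorem 2.1 with $c_{\min}=\epsilon$.

Indeed, the perturbation raises the cost of each such policy by at most $B_\star/K$, and it can only raise the learner's cost.

**Arbitrary planners.** The planner need not be optimal. Write $\widetilde J^\pi$ for cost-to-go in the learner's model.

**Theorem 2.3.** Suppose that Assumption 2 holds, and let $\mathcal M$ be a finite list of task-policy pairs with $J^\pi\le B_\star$. Run Algorithm 1 on any adaptively chosen tasks, using any planner that returns policies with $\widetilde J^\pi\le 2B$ at all states, where $B\ge B_\star$. Let $\hat J_k$ be the model cost of the first policy of episode $k$, and define $L$ with $B$ in place of $B_\star$. With probability at least $1-\delta$, the following hold.

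(i) In every model of episode $k\le K$, every listed pair satisfies $\widetilde J^\pi\le2B_\star$ and
$$\widetilde J^\pi(z_{\rm init})\le J^\pi(z_{\rm init})+\xi_k,\qquad \xi_k=O\big(B_\star L^2\sqrt{|X|/k}\big).$$

(ii) $\sum_{k}(C_k-\hat J_k)\le O\big(BL\sqrt{dK}+BL^2d\big)$.

**Average cost.** Cohen et al. (2020) ask whether average-reward learning can be reduced to SSP. We give a reduction that keeps the dice and adds a counter and a clock to the state.

**Theorem 2.4.** Consider a task with no goal and costs in $[0,1]$. Suppose that some policy $\pi$, some $\rho\in[0,1]$ and some $h:Z\to[0,D]$, with $D\ge1$, satisfy
$$c(z,\pi(z))+P_{x(z,\pi(z))}h_{z,\pi(z)}\le\rho+h(z)\quad\text{for all }z.$$
Let $T\ge3$. Suppose that an SSP learner pays at most $R\ge1$, with probability at least $1-\delta/T$, in one episode of any task on these dice with $B_\star=3$ and $c_{\min}=1/T$. Given $D$, $T$, $R$ and black-box access to this learner, one can guarantee with probability at least $1-\delta$ that
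$$\sum_{t\le T}c_t-T\rho\le O\big(\sqrt{DRT}\log T\big).$$

Theorem 2.1 provides $R=\widetilde O(d)$. The resulting regret is $\widetilde O(\sqrt{DdT})$, whatever the size of $Z$. Sharper bounds are known for tabular MDPs with many successors (Zamir et al., 2026).

**Lower bound.** The leading term of Theorem 2.1 is optimal up to logarithms.

**Theorem 2.5.** Let $\beta\ge1$ be an integer, $|S|\ge2\beta$, $|A|\ge3$ and $K\ge\beta|S||A|$. There is a sequence of tasks with $\beta+2$ bits of memory, $B_\star=1$ and $c_{\min}=1/(2\beta+4)$ with the following property. Every learner, even one who knows the sequence in advance, has
$$\mathbb E[R_K]\ge\tfrac1{128}\sqrt{\beta|S||A|K}$$
on some MDP with at most $2\beta$ successors per state-action pair.

For general tasks, the additive term and some dependence on $c_{\min}$ are also necessary.

**Theorem 2.6.** For every learner there are instances with $B_\star=1$ as follows.

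(i) For any integers $N,\beta\ge1$, an instance with $d=N\beta+1$ and $\mathbb E[R_1]\ge(d-1)/8$.

(ii) For any $r$ dividing $K$, an instance with $d=3$, $c_{\min}\ge16^{-r}/4$ and $\mathbb E[R_K]\ge\sqrt{rK}/160$.

We do not claim that the additive term is optimal for tasks with little memory.

## 3 Discounted Counts

We first explain why the usual confidence width is too large. Cohen et al. (2020) lower each empirical probability $\bar p$ to $\max\{\bar p-28u-4\sqrt{\bar pu},0\}$, where $u=\log(|S||A|n/\delta)/n$ and $n$ is the visit count. The removed mass goes to the goal.

**Observation 3.1.** Planning in that model can incur regret $4/c_{\min}$ on an SSP of constant size with $B_\star=1/2$.

*Proof.* Give the initial state two actions. One costs $1/2$ and reaches the goal. The other costs $c_{\min}<1/2$ and stays in place. In the model, the second action reaches the goal with probability at least $\min\{1,4/\sqrt n\}$. Repeating it has model cost at most $c_{\min}\max\{1,\sqrt n/4\}$, so it is preferred until $n\ge4/c_{\min}^2$. ∎

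For $K\approx1/c_{\min}$ this regret is linear in $K$. Their analysis bounds the error in the goal probability by the confidence width of the goal coordinate, whereas the formula gives the goal the widths of all the other coordinates. The rate they state has since been attained by other algorithms.

Our model removes mass at rate $1/n$. Let $n(x)$ be the largest power of two not exceeding the number of rolls of $x$ so far, or $0$ if there were none. Let $n(x,y)$ count face $y$ among the first $n(x)$ rolls. In episode $k$ we use
$$\widetilde P(y\mid x)=\frac{\max\{n(x,y)-50\lambda_{n(x)},\,0\}}{n(x)+m_k},\qquad m_k=\sqrt{\frac{k}{|X|}},\qquad\lambda_n=\log\frac{48|X||Y|n}{\delta},\tag{1}$$
and $\widetilde P(\cdot\mid x)=0$ if $n(x)=0$. In the model, the missing mass ends the task at no further cost.

**Algorithm 1: Discounted counts**

> **input:** dice $X$, faces $Y$, confidence parameter $\delta$.
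>
> **for** $k=1,2,\dots$
>
> 1. Compute $\widetilde P$ by Eq. (1).
> 2. Compute an optimal policy for the current task under $\widetilde P$.
> 3. Follow it until the goal is reached, repeating steps 1 and 2 whenever some $n(x)$ changes.

The missing mass is bounded away from zero, so the model's Bellman operator is a contraction and step 2 is well defined. For finite $Z$ it is one linear program.

### 3.1 Analysis

Complete proofs are in Appendix A. The algorithm is unchanged when costs are rescaled, so we take $B_\star=1$. We stop the run after $T_0=\lceil e^{C_0L}\rceil$ steps, for a large absolute constant $C_0$, and show at the end that this cap is not reached. Let $\bar P(y\mid x)=n(x,y)/n(x)$.

**High probability events.** Our first event concerns the dice alone.

**Lemma 3.2.** There is an event $\Omega$ of probability at least $1-\delta/4$ on which every model satisfies, for all $x$,
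$$\sum_{y:P(y\mid x)>0}\frac{\widetilde P(y\mid x)^2}{P(y\mid x)}\le1.\tag{2}$$
Moreover, if $n=n(x)\ge1$ and $f$ takes values in an interval of length $r$, then on $\Omega$
$$n\,|(\bar P_x-P_x)f|\le\sqrt{2n\Gamma_x\lambda_n\mathbb V_x(f)}+r\Gamma_x\lambda_n.\tag{3}$$

The right side of Eq. (2) is exactly $1$, so the bound does not deteriorate along a trajectory. Below, $\widetilde{\mathbb E}$ and $\widetilde{\mathbb P}$ refer to a fixed model.

**Lemma 3.3.** On $\Omega$, the following hold for every task and every policy $\pi$.

(i) If $w\ge0$ and $\mathbb E^\pi\sum_tw(z_t)\le W$ from every state, then $\widetilde{\mathbb E}^\pi\sum_tw(z_t)\le2W$ from every state.

(ii) For every $U\subseteq Z$, we have $\widetilde{\mathbb P}^\pi[\text{visit }U]\le\sqrt{\mathbb P^\pi[\text{visit }U]}$.

**Optimism.** Taking $w(z)=c(z,\pi(z))$ shows that $J^\pi\le1$ implies $\widetilde J^\pi\le2$. At the initial state we need a sharper comparison. Fix $\pi$, and for a state $z$ put $x=x(z,\pi(z))$, $n=n(x)$ and $f=J^\pi_{z,\pi(z)}$. We call $z$ *$\lambda$-accurate* if $n=0$ or
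$$n\,|(\bar P_x-P_x)f|\le\sqrt{2n\lambda\mathbb V_x(f)}+\lambda.$$

**Lemma 3.4.** Let $J^\pi\le1$ and $\lambda\ge1$. Let $p$ be the probability under $P$ that $\pi$, started at $z_{\rm init}$, visits a state that is not $\lambda$-accurate. On $\Omega$, a model with parameter $m=m_k$ satisfies
$$\widetilde J^\pi(z_{\rm init})\le J^\pi(z_{\rm init})+\frac{10\lambda}{m}\log(e+m)+2\sqrt p.$$

We bound $p$ by averaging over the trajectory of $\pi$, which avoids a union bound over $Z$. This is why $m_k$ need not grow with the complexity of the task.

**Lemma 3.5.** Fix one policy with $J^\pi\le1$ for each member of $\mathcal M$. Outside an event of probability $\delta/4$, on $\Omega$, all these policies satisfy
$$\widetilde J^\pi(z_{\rm init})\le J^\pi(z_{\rm init})+O\big(L^2\sqrt{|X|/k}\big)$$
in every model of every episode $k\le K$.

**Regret analysis.** At step $t$ the learner is at $z_t$, plays $a_t$, pays $c_t$, rolls $x_t$ and moves to $z_t'$. We write $\mathbb E_t$ and $\mathrm{Var}_t$ for moments conditioned on everything before this roll. An *interval* is a maximal run of steps with the same episode and the same model.

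Let $U_t$ be a function on the states of the current task that is determined before roll $t$ and is the same throughout each interval. Assume $|U_t|\le2$ and $U_t(g)=0$. Its *drift* and *total variance* are
$$D_t(U)=U_t(z_t)-\mathbb E_t[U_t(z'_t)],\qquad\mathbb V(U)=\sum_t\mathrm{Var}_t[U_t(z_t')].$$
Let $U^{(k)}$ be the value of $U_t(z_t)$ at the first step of episode $k$. The next lemma is a form of the standard total-variance argument (Azar et al., 2017; Chen et al., 2021).

**Lemma 3.6.** For each such sequence, with probability at least $1-\delta/8$,
$$\sum_tD_t(U)\le\sum_kU^{(k)}+O\big(\sqrt{L\,\mathbb V(U)}+L|X|\big),\qquad\mathbb V(U)=O\Big(\sum_t|D_t(U)|+L|X|\Big).$$

Let $\widetilde J$ denote the model cost-to-go of the policy being followed. Define the model errors
$$e_t=(P_{x_t}-\widetilde P_{x_t})\widetilde J_{z_t,a_t},\qquad\mathcal E=\sum_t|e_t|.$$

**Lemma 3.7.** If $\widetilde J\le2$ throughout, then on $\Omega$,
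$$\mathcal E=O\Big(L\sqrt{d\,\mathbb V(\widetilde J)}+L\sqrt{|X|K}+L^2d\Big).\tag{4}$$
In the setting of Theorem 2.1, outside a further event of probability $\delta/4$,
$$\mathcal E=O\Big(L\sqrt{d_b\,\mathbb V(J^\star)}+L\sqrt{d\,\mathbb V(\widetilde J-J^\star)}+L\sqrt{|X|K}+L^2d\Big).\tag{5}$$

Lemma 3.6 bounds the variances in Eq. (5) in terms of $K$ and $\mathcal E$. Solving for $\mathcal E$ gives Theorem 2.1.

## 4 Other Planners and Other Criteria

### 4.1 Approximation, constraints and adaptive tasks

**Approximate planners.** Suppose that the planner is within a factor $\alpha\ge1$ of optimal in the model, from every state. Theorem 2.3 with $B=\alpha B_\star$ gives
$$\sum_kC_k\le\alpha\sum_kJ_k^\star(z_{\rm init})+\widetilde O\big(\alpha B_\star(\sqrt{dK}+d)\big).$$

**Constrained SSP.** Let a task carry costs $c_0,\dots,c_r\ge c_{\min}$ and budgets $u_1,\dots,u_r$, and let $\Pi$ be any class of policies. The benchmark is a mixture of $r+1$ policies from $\Pi$ that meets the budgets in expectation. Each component has cost-to-go at most $B_\star$ under every cost.

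Call a policy in $\Pi$ *admissible* if all its model costs-to-go are at most $2B_\star$. In episode $k$, find a mixture of admissible policies that minimizes $c_0$ in the model, up to $B_\star/K$, subject to budgets $u_i+\xi_k$. Draw a policy from it. If the model changes during the episode, switch to any admissible policy.

By Theorem 2.3(i), the benchmark is feasible for this program. Apply part (ii) to each cost, and Theorem C.2 to the draws, with confidence $\delta/(2r+2)$ each. The regret and the cumulative violation of each budget are then $\widetilde O(B_\star\sqrt{dK}+B_\star d)$. Strict feasibility is not required, and $r$ enters only logarithmically. This planner needs $B_\star$ and $\xi_k$, and we make no claim about its running time.

**Unrestricted adversaries.** The family $\mathcal M$ can be dropped by taking $m_k=\sqrt{|Y|k/|X|}$. By Eq. (3), every state of every task is $O(|Y|L)$-accurate, so Lemma 3.4 applies with $p=0$. In Eq. (4), the term $L\sqrt{|X|K}$ becomes $L\sqrt{|X||Y|K}$. The proof of Theorem 2.3 then gives regret $\widetilde O(B_\star\sqrt{|X||Y|K}+B_\star d)$.

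### 4.2 Average cost

Put
$$\epsilon=\sqrt{DR/T}\log T,\qquad H=(D/\epsilon)\log(2T^2),\qquad G=\lceil(H+1)(R+2)\rceil.$$
For $\nu\ge0$, define a task $M_\nu$ by adding a clock and a counter $w$, initially $0$, to the state. A step of original cost $c$ replaces $w$ by $\max\{0,w+c-\nu\}$. If the result is at least $H$, the counter *overflows*: the agent pays $1$ and $w$ is reset to $0$. She also pays $1/T$ per step, and reaches the goal after $T$ steps.

**Lemma 4.1.** If $\epsilon\le1$ and $\nu\ge\rho+\epsilon$, then $M_\nu$ satisfies $J^\star\le3$.

A *test of $\nu$* runs a fresh copy of the SSP learner on $M_\nu$ from the current state. It *fails*, and stops, once there are more than $R$ overflows.

The reduction starts with $\underline\nu=0$ and level $j=0$. It repeatedly tests $\nu=\underline\nu+2^{-j}$ for up to $2^{j+1}G$ steps. After a failure it sets $\underline\nu\leftarrow\nu$, and otherwise it sets $j\leftarrow j+1$. We show that the failures at each level are paid for by the successful test at the preceding level.

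## A Proofs

We draw an infinite i.i.d. sequence for each die in advance, and let its $j$-th roll reveal the $j$-th entry. Faces of probability zero almost surely never appear, and we ignore them.

### A.1 Proofs for Section 3.1

#### A.1.1 Proof of Lemma 3.2

Fix $x$ and a power of two $n$. Write $\lambda=\lambda_n$ and $\mu_y=nP(y\mid x)$, and let $n_y$ count $y$ among the first $n$ entries. Let $\Omega$ be the event that, for all such $x$ and $n$,
$$|n_y-\mu_y|\le\sqrt{2\mu_y\lambda}+\lambda\quad\text{for all }y,\tag{6}$$
$$\sum_{y\notin I}\mu_y\le2\sum_{y\notin I}n_y+4|I|\lambda\quad\text{for all nonempty }I\subseteq Y.\tag{7}$$

Both follow from Theorem C.1. For Eq. (7), use the parameter $t=|I|\lambda$ and the inequality $\sqrt{2\mu t}\le\mu/2+t$. The failure probability for one pair $(x,n)$ is at most
$$2|Y|e^{-\lambda}+2\sum_{i\ge1}(|Y|e^{-\lambda})^i\le6|Y|e^{-\lambda}=\frac{\delta}{8|X|n}.$$
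These probabilities sum to at most $\delta/4$.

For Eq. (3), write $n(\bar P_x-P_x)f=\sum_y(n_y-\mu_y)(f(y)-P_xf)$. Then apply Eq. (6) and Cauchy–Schwarz over the support.

For Eq. (2), put $\ell=50\lambda$, $I=\{y:n_y>\ell\}$ and $u_y=n_y-\ell$. We may assume that $I$ is nonempty. Every $y\in I$ satisfies $(u_y-\mu_y)^2\le\frac32\ell\mu_y$, by the following cases.

- If $u_y\ge\mu_y$, then $u_y-\mu_y\le\sqrt{2\mu_y\lambda}$.
- If $u_y<\mu_y\le\ell$, then $(\mu_y-u_y)^2\le\mu_y^2\le\ell\mu_y$.
- If $u_y<\mu_y$ and $\mu_y>\ell$, then $\mu_y-u_y\le\sqrt{2\mu_y\lambda}+\lambda+\ell\le1.22\sqrt{\ell\mu_y}$.

Consequently,
$$\frac{u_y^2}{\mu_y}=2u_y-\mu_y+\frac{(u_y-\mu_y)^2}{\mu_y}\le2n_y-\mu_y-25\lambda.$$
Summing over $I$ and using Eq. (7),
$$\sum_{y\in I}\frac{u_y^2}{\mu_y}\le n+\sum_{y\notin I}(\mu_y-2n_y)-25\lambda|I|\le n.$$
The left side of Eq. (2) is this sum multiplied by $n/(n+m_k)^2$. ∎

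#### A.1.2 Proof of Lemma 3.3

Fix the model and run $\pi$ under $P$ with fresh rolls, starting at $z_0$. Let $\Lambda_t$ be the product of the ratios $\widetilde P(y\mid x)/P(y\mid x)$ over the first $t$ rolls, frozen upon reaching $g$. The model probability of a path of length $t$ is its true probability times $\Lambda_t$. By Eq. (2), $\Lambda_t^2$ is a nonnegative supermartingale with $\Lambda_0=1$.

(i) Let $\tau_r$ be the first time at which $\Lambda_t\ge r$. Theorem C.3 gives $\mathbb P[\tau_r<\infty]\le\min\{1,r^{-2}\}$. Also $\Lambda_t\le\int_0^\infty\mathbb I\{\tau_r\le t\}\,dr$. By the strong Markov property,
$$\widetilde{\mathbb E}\sum_tw(z_t)=\mathbb E\sum_t\Lambda_tw(z_t)\le\int_0^\infty\mathbb E\Big[\sum_{t\ge\tau_r}w(z_t)\Big]dr\le W\int_0^\infty\min\{1,r^{-2}\}\,dr=2W.$$

(ii) Let $\tau$ be the first visit to $U$. The model probability of a visit is $\mathbb E[\Lambda_\tau\mathbb I\{\tau<\infty\}]$. Apply Cauchy–Schwarz, using $\mathbb E[\Lambda_\tau^2\mathbb I\{\tau<\infty\}]\le1$. ∎

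#### A.1.3 Proof of Lemma 3.4

Let $\gamma=2\lambda/m$. If $\gamma>1$, the claim follows from $\widetilde J^\pi\le2$, so assume $\gamma\le1$. For a state $z$, with $a=\pi(z)$ and $x=x(z,a)$, put
$$f=J^\pi_{z,a}+\gamma\in[\gamma,2],\qquad\mu=P_xf,\qquad v(z)=\mathbb V_x(f)/\mu.$$

*One step.* Suppose that $z$ is $\lambda$-accurate and $n=n(x)\ge1$. We have $\widetilde P_xf\le\frac n{n+m}\bar P_xf$ and $\lambda\le m\mu/2$. Hence
$$(n+m)(\widetilde P_x-P_x)f\le\sqrt{2n\lambda\mathbb V_x(f)}+\lambda-m\mu\le\sqrt{2n\lambda\mathbb V_x(f)}-\frac{m\mu}2\le\frac{n\lambda}{m}v(z),$$
where the last step is the AM–GM inequality. Thus $(\widetilde P_x-P_x)f\le\lambda v(z)/m$. This also holds when $n=0$.

*The sum of $v$.* For $r>0$ we have
$$\log r\le r-1-\frac{(r-1)^2}{2\max\{1,r\}}.$$
Take $r=f/\mu$ and average under $P_x$. Since $\max\{f,\mu\}\le2$ and $\mu\le J^\pi(z)+\gamma$,
$$v(z)/4\le\log(J^\pi(z)+\gamma)-P_x\log(J^\pi_{z,a}+\gamma).$$
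The right side telescopes in expectation under $P$. So from any state, the expected sum of $v$ is at most $4\log(2/\gamma)\le4\log m$. By Lemma 3.3(i), it is at most $8\log m$ in the model.

*Unrolling.* Let $\Phi=\widetilde J^\pi-J^\pi-\gamma$. It is bounded, with $\Phi\le2$ and $\Phi(g)\le0$. The two Bellman equations give
$$\Phi(z)=\widetilde P_x\Phi_{z,a}+(\widetilde P_x-P_x)f.$$
Unroll this identity in the model until the task ends or an inaccurate state is reached, which happens almost surely. By Lemma 3.3(ii),
$$\Phi(z_{\rm init})\le\frac{8\lambda}m\log m+2\sqrt p.$$
Adding $\gamma$ proves the lemma. ∎

#### A.1.4 Proof of Lemma 3.5

Fix one of the tasks and its policy. Let $U$ be the random set of states that fail to be $\lambda$-accurate for some power of two $n\le T_0$. The function $J^\pi$ does not depend on the samples, so Theorem C.1 gives $\mathbb P[z\in U]\le2T_0e^{-\lambda}$ for each $z$.

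Let $\omega(z)$ be the true expected number of visits of $\pi$ to $z$. It is deterministic, and $\sum_z\omega(z)\le1/c_{\min}$. In every model of the run, $p\le\sum_{z\in U}\omega(z)$. This sum has expectation at most $2T_0e^{-\lambda}/c_{\min}$.

Choose $\lambda=\log\big(8K^2T_0|\mathcal M|/(\delta c_{\min})\big)=O(L)$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ we have $p\le K^{-2}$ for all members of $\mathcal M$. Now apply Lemma 3.4. ∎

#### A.1.5 Proof of Lemma 3.6

Each $n(x)$ changes $O(L)$ times. Hence only $O(L|X|)$ intervals do not start an episode or do not end at the goal. Write
$$D_t(U)=\big[U_t(z_t)-U_t(z_t')\big]+\big[U_t(z_t')-\mathbb E_tU_t(z'_t)\big].$$
The first terms telescope within intervals and sum to at most $\sum_kU^{(k)}+O(L|X|)$. Theorem C.2 bounds the sum of the second terms. This proves the first claim.

For the second claim, put $u=U_t(z_t)$ and $u'=U_t(z_t')$. Then
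$$\mathrm{Var}_t[u']=\big[\mathbb E_tu'^2-u'^2\big]+\big[u'^2-u^2\big]+\big[u^2-(\mathbb E_tu')^2\big].$$
Squaring is $4$-Lipschitz on $[-2,2]$. So the first term is a martingale difference with variance at most $16\,\mathrm{Var}_t[u']$, and the third is at most $4|D_t(U)|$. The second terms sum to at most $4$ over any interval, and to at most $0$ over one that ends at the goal. Theorem C.2 gives
$$\mathbb V(U)=O\Big(\sqrt{L\,\mathbb V(U)}+L|X|+\sum_t|D_t(U)|\Big),$$
and the claim follows by solving for $\mathbb V(U)$. ∎

#### A.1.6 Proof of Lemma 3.7

The first roll of each die contributes at most $2$ to $\mathcal E$. For the other steps, let $n_t$ be the value of $n(x_t)$ before the roll. Each value $2^j$ is in force for at most $2^j$ rolls of a die, so
$$\sum_{t:x_t=x}1/n_t=O(L).\tag{8}$$

The vector $\bar P_{x_t}-\widetilde P_{x_t}$ is nonnegative, with total mass at most $(m_K+50\Gamma_{x_t}\lambda_{n_t})/n_t$. By Eq. (8), replacing $\widetilde P$ with $\bar P$ changes $\mathcal E$ by $O(L\sqrt{|X|K}+L^2d)$.

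For any sequence $U$ bounded by $2$, Eqs. (3) and (8) and Cauchy–Schwarz give
$$\sum_t\big|(P_{x_t}-\bar P_{x_t})(U_t)_{z_t,a_t}\big|=O\Big(\sqrt{\mathbb V(U)\sum_t\frac{L\Gamma_{x_t}}{n_t}}+\sum_t\frac{L\Gamma_{x_t}}{n_t}\Big)=O\big(L\sqrt{d\,\mathbb V(U)}+L^2d\big).\tag{9}$$
Taking $U=\widetilde J$ proves Eq. (4).

For Eq. (5), write $\widetilde J=J^\star+(\widetilde J-J^\star)$ and apply Eq. (9) to the second part. If $b=\infty$, apply it to the first part too.

If $b<\infty$, there are at most $|\mathcal M|2^b$ functions $J^\star_{z,a}$, and they do not depend on the samples. By Theorem C.1 and a union bound, with probability at least $1-\delta/4$ they all satisfy Eq. (3) with $O(b+L)$ in place of $\Gamma_x\lambda_n$, for all $n\le T_0$. Using the better bound for each die replaces $d$ by $d_b$ in Eq. (9) for $U=J^\star$. ∎

#### A.1.7 Proof of Theorem 2.1

On $\Omega$ we have $\widetilde J\le\widetilde J^{\pi^\star}\le2$. Off $\Omega$, truncate $\widetilde J$ at $2$ so that Lemma 3.6 applies. We use Lemmas 3.2, 3.5 and 3.7, together with Lemma 3.6 for $J^\star$ and for $W=\widetilde J-J^\star$. They all hold with probability at least $1-\delta$.

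Define
$$\Delta_t=c_t+P_{x_t}J^\star_{z_t,a_t}-J^\star(z_t)\ge0,\qquad\Delta=\sum_t\Delta_t,\qquad C=\sum_tc_t.$$
The drifts are
$$D_t(J^\star)=c_t-\Delta_t,\qquad D_t(\widetilde J)=c_t-e_t,\qquad D_t(W)=\Delta_t-e_t.$$
Put $\Psi=\mathcal E+L^2\sqrt{|X|K}+L|X|$.

By Lemma 3.5, $\sum_kW^{(k)}\le O(L^2\sqrt{|X|K})$. Lemma 3.6 for $W$ therefore gives
$$\Delta=O\big(\Psi+\sqrt{L\,\mathbb V(W)}\big),\qquad\mathbb V(W)=O(\Delta+\Psi).$$
Hence both $\Delta$ and $\mathbb V(W)$ are $O(\Psi)$.

Summing over the episodes that have begun, Lemma 3.6 for $J^\star$ now gives
$$C-\sum_kJ_k^\star(z_{\rm init})\le O\big(\Psi+\sqrt{L\,\mathbb V(J^\star)}\big),\qquad\mathbb V(J^\star)=O(C+\Psi).\tag{10}$$
Hence $\mathbb V(J^\star)=O(K+\Psi)$. Substituting both variance bounds into Eq. (5),
$$\Psi=O\big(L\sqrt{d_bK}+L\sqrt{d\Psi}+L^2\sqrt{|X|K}+L^2d\big).$$
It follows that $\Psi=O(L\sqrt{d_bK}+L^2\sqrt{|X|K}+L^2d)$. By Eq. (10), the stopped run satisfies the claimed bound.

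In particular, $C=O(L^2(K+d))$, with a constant polynomial in $C_0$. Since $(K+d)/c_{\min}\le e^L$, the run has at most $\mathrm{poly}(C_0)L^2e^L$ steps. This is less than $T_0$ when $C_0$ is a large enough absolute constant. So the cap is not reached, and all $K$ episodes are completed. ∎

#### A.1.8 Proof of Theorem 2.3

For the stopped run, part (i) is Lemma 3.3(i) together with Lemma 3.5.

For part (ii), rescale so that $B=1$. Lemma 3.6 for $\widetilde J$ gives
$$C-\sum_k\hat J_k\le\mathcal E+O\Big(\sqrt{L\,\mathbb V(\widetilde J)}+L|X|\Big),\qquad\mathbb V(\widetilde J)=O(C+\mathcal E+L|X|).$$
Since $\hat J_k\le2$, these imply $\mathbb V(\widetilde J)=O(K+\mathcal E+L|X|)$. Eq. (4) then gives $\mathcal E=O(L\sqrt{dK}+L^2d)$, and part (ii) follows. The cap is removed as in A.1.7. ∎

### A.2 Proofs for Section 4.2

#### A.2.1 Proof of Lemma 4.1

Follow $\pi$ and let $\eta=\epsilon/D$. At a state $z$ with original cost $c$, we have $|\rho-c|\le1$, and so
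$$\frac{\mathbb E[1+\eta h(z')]}{1+\eta h(z)}\le1+\frac{\eta(\rho-c)}{1+\eta h(z)}\le e^{\eta(\rho-c)+\eta^2D}\le e^{\eta(\nu-c)}.$$
Therefore, for each starting time $s$, the process
$$(1+\eta h(z_t))\exp\Big(\eta\sum_{s\le u<t}(c_u-\nu)\Big)$$
is a nonnegative supermartingale that starts at a value of at most $2$.

By Theorem C.3 and a union bound over $s$, the probability that $c_u-\nu$ sums to at least $H$ over some window is at most $2Te^{-\eta H}=1/T$. Every overflow after the first requires such a window, and there are at most $T$ overflows. So from any state the expected number of overflows is at most $2$. The step costs add at most $1$. ∎

#### A.2.2 Proof of Theorem 2.4

If $\epsilon>1$ the bound is trivial. Otherwise let $\nu_\star=\rho+\epsilon$. There are at most $T$ tests. By Lemma 4.1, with probability at least $1-\delta$ no test with $\nu\ge\nu_\star$ fails. On this event, $\underline\nu\le\nu_\star$ throughout.

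During any test, $\sum_t(c_t-\nu)$ is at most the counter plus $H+1$ times the number of overflows. It is therefore at most $G$. Define the *excess* of a test to be $\sum_t(c_t-\nu_\star)$. A failed test has $\nu<\nu_\star$, so its excess is at most $G$.

Let $\gamma_j=\nu_\star-\underline\nu$ during the successful test of level $j$. That test has excess at most
$$G+2^{j+1}G\,(2^{-j}-\gamma_j)=3G-2^{j+1}G\gamma_j.$$
Each failure at level $j+1$ raises $\underline\nu$ by $2^{-j-1}$, so there are at most $2^{j+1}\gamma_j$ of them. Together with the successful test of level $j$, their total excess is at most $3G$.

Level $0$ has no failures, because $\nu=1$ causes no overflow. At most $\log_2T$ tests succeed. The last, unfinished test has excess at most $3G$. Hence
$$\sum_{t\le T}c_t-T\rho\le\epsilon T+3G(1+\log_2T)=O\big(\sqrt{DRT}\log T\big).\qquad∎$$

## B Lower Bound

In each construction the agent commits to guesses about the dice, and the task remembers and scores them. We use Pinsker's inequality and the usual two-point bound: if two laws are at total variation distance $\tau$, any guess between them has average error at least $(1-\tau)/2$.

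**Proof of Theorem 2.5.** At every state, two actions labelled $+$ and $-$ are self-loops. The other $N=|S|(|A|-2)\ge|S||A|/3$ state-action pairs are *test pairs*. Label $2\beta$ of the states by $(i,r)$, where $i\le\beta$ and $r=\pm1$. Test pair $x$ moves to $(i,r)$ with probability
$$\frac{1+\theta\sigma_{x,i}r}{2\beta},\qquad\theta=\frac14\sqrt{\frac{N\beta}K}\le\frac14.$$
The signs $\sigma_{x,i}$ are independent and uniform.

The task for the test pair $x=(s,a)$ starts at $s$ and prescribes three phases.

1. Write $\beta$ signs $\hat\sigma_1,\dots,\hat\sigma_\beta$ using the self-loops.
2. Play $a$, arriving at some $(i,r)$.
3. Play $+$, paying a penalty of $1/2$ if $\hat\sigma_i\ne r$.

Each prescribed step costs $1/(2\beta+4)$. Any other action costs $1$ and ends the episode, which is never cheaper than complying. Thus $J^\star\le1$, and $2^{\beta+2}$ memory states suffice. The episodes cycle through the test pairs.

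Writing $\hat\sigma=\sigma_x$ is optimal, and each wrong sign adds $\theta/(2\beta)$ to the expected cost. If the agent deviates before she finishes writing, we set her remaining guesses to $+$.

Flipping $\sigma_{x,i}$ changes only die $x$, with a KL divergence per roll of
$$\frac\theta\beta\log\frac{1+\theta}{1-\theta}\le\frac{3\theta^2}\beta.$$
There are at most $2K$ rolls of test pairs. By the chain rule, the KL divergence between the two laws of the interaction, averaged over $\sigma$, $x$ and $i$, is at most $6K\theta^2/(N\beta)=3/8$. The average total variation distance is then below $1/2$.

So within the complete cycles, at least a quarter of the guesses are wrong in expectation. These cycles contain at least $K/2$ episodes, and the other episodes have nonnegative expected regret. Therefore
$$\mathbb E[R_K]\ge\frac K2\cdot\frac\beta4\cdot\frac\theta{2\beta}=\frac{\sqrt{N\beta K}}{64}\ge\frac{\sqrt{\beta|S||A|K}}{128}.\qquad∎$$

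**Proof of Theorem 2.6(i).** Take $N$ dice as above with $\theta=1$, so each has $\beta$ possible faces. Add a one-faced die for writing and paying. The task runs $\beta$ rounds of the three phases for each of the $N$ dice. It dictates which die is rolled, so actions affect only the guesses. The step costs total $1/2$.

An agent who knows $\sigma$ pays at most one penalty from any state, and none from the initial state. Hence $J^\star\le1$.

After $j$ rolls of a die, the next roll shows a new index $i$ with probability at least $1-j/\beta$. The guess for that index is then wrong with probability $1/2$. Thus
$$\mathbb E[R_1]\ge\frac N4\sum_{j=0}^{\beta-1}\Big(1-\frac j\beta\Big)\ge\frac{N\beta}8.\qquad∎$$

**Proof of Theorem 2.6(ii).** Take a one-faced die and a coin with heads probability
$$p=\frac12+\theta\sum_{j=1}^r\sigma_j4^{-j},\qquad\theta=\frac1{10}\sqrt{\frac rK},$$
where the signs are independent and uniform. There are $r$ stages of $K/r$ episodes each.

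For stage $j$, put $u=4^{-j}$ and $n=u^{-2}$. Let $p_j$ be the expression for $p$ with the sum truncated to indices below $j$. For $z\in[0,1]$, write $1-z+ze^{\mathrm iu}=\varrho(z)e^{\mathrm i\alpha(z)}$ with $\alpha(0)=0$.

In each episode of the stage, the agent writes one sign $\hat\sigma$ and the coin is flipped $n$ times. If it shows $h$ heads, she pays $(1-\hat\sigma\psi)/4$, where
$$\psi=\sin\big(uh-n\alpha(p_j)\big).$$
Every step also costs $1/(2(16^r+2))$. Thus $J^\star\le1$ and $c_{\min}\ge16^{-r}/4$.

Direct calculation gives $1\ge\varrho^2\ge1-u^2/4$ and $\alpha'=\sin u/\varrho^2\in[0.9u,1.1u]$. In particular, $\varrho^n\ge7/8$. Also $\sigma_j(p-p_j)\in[\frac23\theta u,\frac43\theta u]$. The binomial characteristic function now gives
$$\sigma_j\,\mathbb E[\psi]=\varrho(p)^n\sin\big(\sigma_jn(\alpha(p)-\alpha(p_j))\big)\ge\theta/2.$$
So a wrong sign adds at least $\theta/4$ to the expected cost.

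The tasks up to stage $j$ do not depend on $\sigma_j$, and they contain at most $\frac{16}{15}nK/r$ flips. Flipping $\sigma_j$ moves $p$ by $2\theta u$, for a KL divergence of at most $17\theta^2u^2$ per flip. The total divergence is below $1/5$, so each guess is wrong with probability at least $1/4$. Hence $\mathbb E[R_K]\ge K\theta/16=\sqrt{rK}/160$. ∎

## C Concentration inequalities

**Theorem C.1 (Bernstein).** Let $X_1,\dots,X_n$ be i.i.d. with variance $v$ and values in an interval of length $1$. With probability at least $1-2e^{-\lambda}$,
$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\sqrt{2nv\lambda}+\lambda.$$

**Theorem C.2 (Freedman, 1975, with a union bound over the variance).** Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le r$, and let $V$ be the sum of their conditional variances. With probability at least $1-\delta$,
$$\Big|\sum_tX_t\Big|=O\Big(\sqrt{V\log(2T/\delta)}+r\log(2T/\delta)\Big).$$

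**Theorem C.3 (Optional stopping and Ville's inequality).** Let $(M_t)$ be a nonnegative supermartingale. Every stopping time $\tau$ satisfies $\mathbb E[M_\tau\mathbb I\{\tau<\infty\}]\le\mathbb E[M_0]$. In particular, $\mathbb P[\exists t:M_t\ge r]\le\mathbb E[M_0]/r$ for every $r>0$.
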